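# SHARP RADEMACHER COMPLEXITY OF GATED LATENT CLASS CHOICE MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A gated latent class choice model screens $M$ alternatives with an $\alpha$-entmax gate and chooses among the survivors by utility. Its known Rademacher complexity bound grows with $M$ and with the size of the consideration set. That bound also needs a Lipschitz constant that is infinite on the full parameter class. This paper addresses both problems. If the choice probabilities are $L$-Lipschitz in the gate scores, we prove the bound $O((Lr+C_U)/\sqrt N)$, where $N$ is the sample size and $r,C_U$ are the norm budgets for scores and utilities. No dimension or logarithm appears. Without any Lipschitz assumption, we determine the worst-case complexity over $M$ and over the data. For fixed $\alpha>1$, fixed budgets, at least two latent classes and embedding dimension at least three, it has exact order
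$$\min\left\{\frac{\sqrt{p/N}}{\log^{3/2}p},\ \frac1{\log^2(2+N/p^{1-\theta})}\right\}.$$
Here $p$ is the effective number of gate parameters, $\theta=1$ for $\alpha\le2$, and $\theta=1/(2\alpha-3)$ for $\alpha>2$.

## 1 INTRODUCTION

Counts of crimes or bicycle rentals record many individual decisions about time and place. The paper *Preference-Driven Spatial-Temporal Counting Process Models*, cited below as [PD], describes such decisions by a mixture of two-stage choice rules. Its main theorem bounds the Rademacher complexity of the model by
$$\frac{\sqrt{2\kappa}\,L\,(\nu^2C_W+\sqrt M\,C_U)}{\sqrt N}.\tag{1}$$
Here $\kappa$ is the largest size of a consideration set, $L$ is a Lipschitz constant of the choice map, and $\nu,C_W,C_U$ bound the embeddings, gate weights and utilities.

This estimate leaves two questions open. One is whether a finer time-location grid, which increases $M$, must make the utilities more costly. The other is what happens when $L=\infty$. This is the case on the full class of [PD], because a large utility can turn an arbitrarily small gate value into a large choice probability.

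We answer the first question through analyticity. A choice probability is an exact average of its values at random complex utilities, and shifting the law of these utilities costs little relative entropy in any dimension. We answer the second by measuring how much a rare latent class with large utilities can contribute.

The paper makes three contributions. First, under a Lipschitz condition on the scores alone, Theorem 1 removes the whole factor $L\sqrt{\kappa M}$ from the utility term of (1), for any gate. Second, for fixed $\alpha>1$ and fixed budgets, Theorem 2 gives matching worst-case upper and lower bounds on the full mixture class, with a transition at sparsemax ($\alpha=2$). Third, Theorem 3 gives exact orders for two classes with bounded utilities, when $\alpha\le2$ and $\alpha\le3/2$ respectively and the score budget is large enough. These show that both terms of Theorem 1 are necessary.

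## 2 RELATED WORK

**Choice Models and Mixtures of Experts** The closest result is (1), and the model, parameter class and complexity measure used here come from [PD]. Aouad & Désir (2022) give a bound for neural random utility models that does not grow with the number of mixture components. Zhao et al. (2024) treat sparse routing through the Natarajan dimension. The entmax map and its Jacobian are studied by Peters et al. (2019). *We know of no earlier matching bounds for the gated class.*

**Vector Contraction** The proof of (1) uses the inequality of Maurer (2016). Euclidean contraction pays $\sqrt M$ for the utility vector. Sup-norm covering arguments can reduce such dimension factors, at the price of logarithms (Lei et al., 2019; Foster & Rakhlin, 2019). The chain rules of Maurer (2014) and Chu & Raginsky (2023) contain the product of an inner diameter and an outer complexity. *Theorem 1 is additive and has no logarithms.*

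**Change of Measure and Chaining** Controlling posterior averages by relative entropy is the PAC-Bayesian method (McAllester, 1999; Catoni, 2007). Audibert & Bousquet (2007) combine it with generic chaining. We follow Maurer (2014) in chaining over the inner class with a supremum over the outer class in each link. Like Chu & Raginsky (2023), we start the chain at a late level. *The additional ingredient is harmonic measure as the posterior, with a variance estimate that holds for arbitrarily sparse gates.*

## 3 BACKGROUND

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm and $\Delta_M$ is the probability simplex. The product $\circ$ and the exponential act coordinatewise. We write $\lesssim$ and $\asymp$ for inequality and equality up to constants, whose dependence is stated where they are used.

### 3.1 RADEMACHER COMPLEXITY

Suppose a parameter $w$ predicts $P_i(w)\in\Delta_M$ for event $i$. With independent uniform signs $\epsilon_{im}$, put
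$$\mathfrak R(\mathcal W)=\mathbb E\sup_{w\in\mathcal W}\frac1N\sum_{i=1}^N\sum_{m=1}^M\epsilon_{im}P_{im}(w)\le1.$$
Take i.i.d. events, a class fixed in advance, and a $[0,1]$-valued loss that is $\ell$-Lipschitz in $P_i$. By symmetrization and Maurer (2016), with probability $1-\delta$ every generalization gap is at most $2\sqrt2\,\ell\,\mathfrak R(\mathcal W)+3\sqrt{\log(2/\delta)/(2N)}$.

### 3.2 CHAINING AND RELATIVE ENTROPY

For a pseudometric space $(V,\varrho)$, let $\mathcal N(V,\varrho,\delta)$ be its covering number, and let
$$\gamma_2(V,\varrho)=\inf\sup_{v\in V}\sum_{k\ge0}2^{k/2}\varrho(v,V_k).$$
The infimum is over subsets $V_k\subset V$ with $|V_0|=1$ and $|V_k|\le2^{2^k}$. For a Euclidean set $V$, let $G(V)=\mathbb E\sup_{v\in V}\langle\xi,v\rangle$ with $\xi$ standard Gaussian. We use Dudley's bound, the majorizing measure theorem and Sudakov's inequality (Talagrand, 2014). With universal constants, they state that
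$$\gamma_2(V,\varrho)\lesssim\int_0^\infty\!\sqrt{\log\mathcal N(V,\varrho,\delta)}\,d\delta,\quad\gamma_2(V,\|\cdot\|)\lesssim G(V),\quad\delta\sqrt{\log\mathcal N(V,\|\cdot\|,\delta)}\lesssim G(V).$$
We also use the Donsker–Varadhan inequality: for probability measures $\omega,\omega_0$ and bounded $\phi$,
$$\int\phi\,d\omega\le\mathrm{KL}(\omega\|\omega_0)+\log\int e^\phi\,d\omega_0.$$

## 4 THE MODEL: GATED LATENT CLASS CHOICE

**Gate and Choice** Fix $\alpha>1$ and put $\beta=\alpha-1$. The entmax gate is $g(z)=[\beta z-\tau\mathbf1]_+^{1/\beta}$, where $\tau$ makes the coordinates sum to one. Define
$$T_uq=\frac{q\circ e^u}{\langle q,e^u\rangle},\qquad f(z,u)=T_u\,g(z).$$

**Scores** Event $i$ has embeddings $A^i,B^i\in\mathbb R^{M\times M_0}$. A latent class has a matrix $W=W_AW_B^\top$, which is an arbitrary $M_0\times M_0$ matrix of rank at most $d$. Its scores are $z^i(W)=A^iWb^i$, where $b^i=(B^i)^\top\mathbf1$.

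**Parameter Class** For $C_W,C_U>0$, the class $\mathcal W$ consists of the mixtures
$$P_i=\sum_{h=1}^H\pi^hf(z^i(W^h),U^h),\qquad\sum_h\pi^h\|W^h\|^2\le C_W^2,\quad\sum_h\pi^h\|U^h\|^2\le C_U^2,$$
with $\pi\in\Delta_H$. For $\mathcal Z,\mathcal U\subset\mathbb R^M$, the subclass $\mathcal W(\mathcal Z,\mathcal U)$ also requires $z^i(W^h)\in\mathcal Z$ and $U^h\in\mathcal U$ for all $i,h$. We take it to be nonempty. Throughout we assume
$$\|A^i\|\,\|b^i\|\le R\quad\text{for all }i,\qquad\text{and put }r=RC_W>0.\tag{2}$$

## 5 GENERALIZATION BOUND ANALYSIS

We begin in the setting of (1), with a weaker Lipschitz hypothesis.

**Theorem 1.** *Assume (2), and suppose $f(\cdot,u)$ is $L$-Lipschitz on $\mathcal Z$ for each $u\in\mathcal U$. Then, for a universal constant $c$,*
$$\mathfrak R(\mathcal W(\mathcal Z,\mathcal U))\le c\,\frac{Lr+C_U}{\sqrt N}.$$
*The same holds with any map $g:\mathbb R^M\to\Delta_M$ in place of entmax.*

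The utility term no longer involves $L$, $\kappa$ or $M$. To compare the gate terms, note that the hypothesis $\|A^i\|,\|B^i\|\le\nu$ of [PD] allows $R=\sqrt M\nu^2$. On $\mathcal W$ we have $\kappa=M$, since $W=0$ gives a uniform gate, so the two gate terms then agree up to a constant. The proof in [PD] in effect also uses $\|b^i\|\le\nu$. Under that condition $R=\nu^2$, and Theorem 1 removes $\sqrt\kappa$ from the gate term as well.

On the full class, no finite $L$ exists. The gates $(1,0)$ and $(1-\mu,\mu)$ come from scores whose distance tends to zero with $\mu$. Yet at $u=(\log\mu,0)$, their choice probabilities differ by at least $1/2$. The next theorem therefore makes no Lipschitz assumption. Put
$$p=M_0\min\{d,M_0,N\},\qquad\theta=\begin{cases}1,&1<\alpha\le2,\\1/(2\alpha-3),&\alpha>2.\end{cases}$$

**Theorem 2.** *Let $\alpha>1$, $H\ge2$, $M_0\ge3$ and $d,N\ge1$. With the supremum over $M$ and all embeddings satisfying (2),*
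$$\sup\mathfrak R(\mathcal W)\asymp\min\left\{\frac{\sqrt{p/N}}{\log^{3/2}p},\ \frac1{\log^2(2+N/p^{1-\theta})}\right\}.$$
*The constants depend only on $\alpha$, $r$ and $C_U$.*

For a fixed embedding dimension, the full class thus has a root-$N$ rate, uniformly in $M$ and $H$. For $\alpha\le2$, the best rate that is also uniform in $M_0$ is $1/\log^2N$. For $\alpha>2$, the worst-case complexity tends to zero exactly when $N/p^{(2\alpha-4)/(2\alpha-3)}\to\infty$.

The lower bound $1/\log^2N$ already holds with $M=3$ when $p>N$ (Appendix A.4). So for $H\ge2$, no finite $L$ depending only on $\alpha,M,\nu,C_W,C_U$ makes (1) valid on $\mathcal W$.

Bounding the utilities of each latent class restores a dimension-free root-$N$ rate in the following cases.

**Theorem 3.** *Let $d,H,N\ge1$ and $r\ge2/(\alpha-1)$. Take suprema over $M$, $M_0$ and all embeddings satisfying (2). The following hold with constants depending only on $\alpha$.*

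*(i) If $1<\alpha\le2$ and $\mathcal U=\{u:\|u\|\le C_U\}$, then*
$$\sup\mathfrak R(\mathcal W(\mathbb R^M,\mathcal U))\asymp\min\left\{1,\frac{r\,e^{\lambda_\alpha C_U}}{\sqrt N}\right\},\qquad\lambda_\alpha=\max\{1,\sqrt2(\alpha-1)\}.$$

*(ii) If $1<\alpha\le3/2$ and $\mathcal U=[-1,1]^M$, then*
$$\sup\mathfrak R(\mathcal W(\mathbb R^M,\mathcal U))\asymp\min\left\{1,\frac{r+C_U}{\sqrt N}\right\}.$$

Both upper bounds are instances of Theorem 1. Part (i) shows that its term $Lr$ is attained, and part (ii) shows the same for $C_U$.

## 6 CONCLUSION

Under a Lipschitz condition on the scores, the utilities add only $O(C_U/\sqrt N)$ to the complexity of a gated choice model, however many alternatives there are. Without that condition, rare classes with large utilities determine the worst-case order given in Theorem 2. As in [PD], the resulting guarantees concern Lipschitz losses, which exclude the unclipped log-likelihood. Our lower bounds concern Rademacher complexity, and we make no claim about minimax prediction risk.

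## REFERENCES

[PD] *Preference-Driven Spatial-Temporal Counting Process Models.* Manuscript.

A. Aouad and A. Désir. Representing random utility choice models with neural networks. arXiv:2207.12877, 2022.

J.-Y. Audibert and O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. *JMLR*, 2007.

E. Candès and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inf. Theory*, 2011.

O. Catoni. *PAC-Bayesian Supervised Classification.* IMS, 2007.

Y. Chu and M. Raginsky. A chain rule for the expected suprema of Bernoulli processes. arXiv:2304.14474, 2023.

A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. *COLT*, 2014.

D. Foster and A. Rakhlin. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468, 2019.

Y. Lei, Ü. Dogan, D.-X. Zhou and M. Kloft. Data-dependent generalization bounds for multi-class classification. *IEEE Trans. Inf. Theory*, 2019.

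A. Maurer. A chain rule for the expected suprema of Gaussian processes. *ALT*, 2014.

A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.

D. McAllester. PAC-Bayesian model averaging. *COLT*, 1999.

B. Peters, V. Niculae and A. Martins. Sparse sequence-to-sequence models. *ACL*, 2019.

M. Talagrand. *Upper and Lower Bounds for Stochastic Processes.* Springer, 2014.

J. Zhao, P. Wang and Z. Wang. Generalization error analysis for sparse mixture-of-experts: a preliminary study. arXiv:2403.17404, 2024.

## APPENDIX OVERVIEW

Section A.1 gives continuity estimates. Section A.2 proves Theorem 1, Sections A.3 and A.4 prove Theorem 2, and Section A.5 proves Theorem 3.

## A THEORETICAL DETAILS

### A.1 DETAILS OF $\alpha$-ENTMAX

The gate $g(z)$ maximizes $\langle q,z\rangle-(\alpha\beta)^{-1}\sum_mq_m^\alpha$ over $q\in\Delta_M$ (Peters et al., 2019). Extend $\langle\cdot,\cdot\rangle$ bilinearly to complex vectors. For $q,q'\in\Delta_M$ and $x=q-q'$, the relation $\langle x,\mathbf1\rangle=0$ gives
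$$T_\zeta q-T_\zeta q'=\frac{x\circ e^\zeta-\langle x,e^\zeta-\mathbf1\rangle\,T_\zeta q'}{\langle q,e^\zeta\rangle}\tag{3}$$
whenever the denominators are nonzero.

**Lemma 1.** *For all $z,z',u\in\mathbb R^M$,*
$$\|g(z)-g(z')\|\le2\|z-z'\|^\theta,\qquad\|f(z,u)-f(z',u)\|\le4e^{2\|u\|}\|z-z'\|^\theta.$$

*Proof.* Let $q=g(z)$, $q'=g(z')$ and $x=q-q'$. Adding the two first-order optimality conditions gives
$$\beta^{-1}\sum_m\big(q_m^\beta-(q'_m)^\beta\big)x_m\le\|z-z'\|\,\|x\|.$$
If $\beta\le1$, the left side is at least $\|x\|^2$. If $\beta>1$, it is at least $\beta^{-1}\sum_m|x_m|^{\beta+1}$. In that case Hölder's inequality and $\|x\|_1\le2$ give $\|x\|^{2\beta}\le2^{\beta-1}\sum_m|x_m|^{\beta+1}$. Hence
$$\|x\|^{2\beta-1}\le\beta2^{\beta-1}\|z-z'\|\le2^{2\beta-1}\|z-z'\|.$$
This proves the first claim. The second follows from (3), $\|e^u-\mathbf1\|\le e^{\|u\|}-1$ and $\langle q,e^u\rangle\ge e^{-\|u\|}$. $\square$

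### A.2 PROOF OF THEOREM 1

Constants in this section are universal. Put $a=\pi/12$. Let $\eta\in\mathbb C^M$ have independent coordinates $\eta_m=\xi_m+\mathrm ia\sigma_m$. Here $\xi_m$ has density $6/(\pi\cosh6x)$, and $\sigma_m$ is an independent uniform sign. For $u\in\mathbb R^M$, let $\omega_u$ be the law of $u+\eta$. It is a product of harmonic measures of a strip.

If $|\operatorname{Im}\zeta_m|\le a$ for all $m$, then for every $q\in\Delta_M$,
$$|\langle q,e^\zeta\rangle|\ge\cos(a)\,\langle q,e^{\operatorname{Re}\zeta}\rangle,\qquad\|T_\zeta q\|_1\le1/\cos a.\tag{4}$$

**Lemma 2.** *For $u\in\mathbb R^M$ and $q,q'\in\Delta_M$:*

*(i) $\mathbb E\,T_{u+\eta}q=T_uq$;*

*(ii) $\mathrm{KL}(\omega_u\|\omega_0)\le18\|u\|^2$;*

*(iii) $\mathbb E\|T_{u+\eta}q-T_{u+\eta}q'\|^2\le36\|T_uq-T_uq'\|^2$.*

*Proof.* (i) Let $F$ be holomorphic near the strip $|\operatorname{Im}\zeta|\le a$ in $\mathbb C$, with $|F(\zeta)|=O(e^{4|\operatorname{Re}\zeta|})$. Integrate $F(\zeta)/\sinh6\zeta$ around the strip. The only pole is at $0$, with residue $F(0)/6$, and $\sinh6(x\pm\mathrm ia)=\pm\mathrm i\cosh6x$. This gives the Poisson formula $\mathbb EF(\eta_1)=F(0)$. By (4), it applies to $\zeta\mapsto T_{u+\zeta}q$ one coordinate at a time.

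(ii) By Jensen's inequality and symmetry, coordinate $m$ contributes
$$\mathbb E\log\frac{\cosh6(\xi_m+u_m)}{\cosh6\xi_m}=\mathbb E\log\big(\cosh6u_m+\tanh(6\xi_m)\sinh6u_m\big)\le\log\cosh6u_m\le18u_m^2.$$

(iii) Since $T_{u+\eta}=T_\eta T_u$, we may take $u=0$. Put $Y=e^\eta$ and $x=q-q'$. The Poisson formula gives $\mathbb EY_m=1$ and $\mathbb E|Y_m|^{\pm4}=1/\cos4a=2$. Jensen's inequality and (4) then yield
$$\mathbb E\|x\circ Y\|^4\le2\|x\|^4,\qquad\mathbb E|\langle q,Y\rangle|^{-4}\le2/\cos^4a.$$
The variables $Y_m-1$ are independent and centered, with fourth absolute moments at most $8(2+1)=24$. Expanding the fourth power gives $\mathbb E|\langle x,Y-\mathbf1\rangle|^4\le72\|x\|^4$. Applying Hölder's inequality in (3),
$$\big(\mathbb E\|T_\eta q-T_\eta q'\|^2\big)^{1/2}\le\frac{2^{1/4}}{\cos a}\Big(2^{1/4}+\frac{72^{1/4}}{\cos a}\Big)\|x\|\le6\|x\|.\qquad\square$$

For the next two lemmas, $q,q'$ are arrays in $(\Delta_M)^N$, on which $T_u$ acts row by row. Fix a nonempty set $\mathcal U_0\subset\{u:\|u\|\le C\}$, and put
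$$K=18C^2,\qquad\varrho(q,q')=\sup_{u\in\mathcal U_0}\|T_uq-T_uq'\|.$$

**Lemma 3.** *For every $\lambda>0$,*
$$\mathbb E\exp\Big(\lambda\sup_{u\in\mathcal U_0}\langle\epsilon,T_uq-T_uq'\rangle\Big)\le e^{K+18\lambda^2\varrho(q,q')^2},\qquad\mathbb E\exp\Big(\lambda\sup_{u\in\mathcal U_0}\langle\epsilon,T_uq\rangle\Big)\le e^{K+2\lambda^2N}.$$

*Proof.* Let $F(\zeta)=\operatorname{Re}(T_\zeta q-T_\zeta q')$ and $\phi=\lambda\langle\epsilon,F\rangle-\lambda^2\|F\|^2/2$. By the Donsker–Varadhan inequality and Lemma 2, every $u\in\mathcal U_0$ satisfies
$$\lambda\langle\epsilon,F(u)\rangle\le K+18\lambda^2\varrho(q,q')^2+\log\int e^\phi\,d\omega_0.$$
The right side does not depend on $u$, and $\mathbb E_\epsilon e^{\phi(\zeta)}\le1$ for each $\zeta$. Exponentiating and averaging proves the first bound. For the second, take $F=\operatorname{Re}T_\zeta q$, for which $\|F\|^2\le4N$ by (4). $\square$

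**Lemma 4.** *For every nonempty $\mathcal G\subset(\Delta_M)^N$,*
$$\mathbb E\sup_{q\in\mathcal G,\,u\in\mathcal U_0}\langle\epsilon,T_uq\rangle\lesssim\gamma_2(\mathcal G,\varrho)+C\sqrt N.$$

*Proof.* Take sets $\mathcal G_k$ as in the definition of $\gamma_2$, with $\Gamma=\sup_q\sum_k2^{k/2}\varrho(q,\mathcal G_k)<\infty$. Let $q_k$ be a point of $\mathcal G_k$ nearest to $q$. Let $k_0\ge0$ be the least integer with $2^{k_0+1}\ge K$. Then $\log|\mathcal G_{k_0}|\le K$, and
$$T_uq=T_uq_{k_0}+\sum_{k>k_0}(T_uq_k-T_uq_{k-1}).$$
By Lemma 3, the first term contributes at most $\inf_\lambda(2K/\lambda+2\lambda N)=4\sqrt{KN}$.

For a fixed pair $q,q'$, Lemma 3 and Markov's inequality give
$$\Pr\Big(\sup_u\langle\epsilon,T_uq-T_uq'\rangle>6\varrho(q,q')\sqrt{2(K+x)}\Big)\le e^{-x}.$$
At level $k>k_0$ we have $K\le2^k$, and there are at most $e^{2\cdot2^k}$ pairs. Take $x=2^k(3+s)$ with $s\ge0$. The total failure probability is at most $\sum_{k\ge1}e^{-2^k(1+s)}\le e^{-s}$. Outside this event, for all $q$ and $u$, the sum over $k>k_0$ contributes at most
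$$6\sqrt{8+2s}\sum_{k>k_0}2^{k/2}\varrho(q_k,q_{k-1})\le18\,\Gamma\sqrt{8+2s}.$$
Integrate this tail and minimize $\Gamma$. $\square$

We now pass to mixtures. Let $\Theta_t$ be the set of pairs $(W,u)$ that satisfy the rank constraint and the restrictions $\mathcal Z,\mathcal U$, with $\|W\|\le tC_W$ and $\|u\|\le tC_U$. It is a product set. Define
$$S(t)=\mathbb E\sup_{(W,u)\in\Theta_t}\frac1N\sum_i\langle\epsilon_i,f(z^i(W),u)\rangle\le1.$$

**Lemma 5.** $\mathfrak R(\mathcal W(\mathcal Z,\mathcal U))\le8\sum_{j\ge1}4^{-j}S(2^j)$.

*Proof.* For a feasible mixture, put $t_h=\max\{\|W^h\|/C_W,\|U^h\|/C_U\}$. Then $\sum_h\pi^ht_h^2\le2$, so $\Theta_2$ is nonempty. Subtract the predictions of one fixed member of $\Theta_2$ from all predictions. This changes no expectation, and it makes the supremum over each $\Theta_{2^j}$ nonnegative.

Assign class $h$ to the least $j\ge1$ with $t_h\le2^j$. The weight assigned to $j$ is at most $8\cdot4^{-j}$, trivially for $j=1$ and by Markov's inequality otherwise. Bound each class by the supremum over its $\Theta_{2^j}$ and take expectations. $\square$

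The linear map $W\mapsto z^i(W)$ has Hilbert–Schmidt norm $\|A^i\|\|b^i\|\le R$. By the Cauchy–Schwarz and Jensen inequalities,
$$G\big(\{(z^i(W))_{i\le N}:\|W\|\le tC_W\}\big)\le tr\sqrt N.\tag{5}$$
Apply Lemma 4 to the gate arrays and utilities of $\Theta_t$. The map from score arrays to gate arrays is $L$-Lipschitz into $\varrho$. The majorizing measure theorem and (5) therefore give
$$S(t)\lesssim t\,(Lr+C_U)/\sqrt N.\tag{6}$$
Lemma 5 completes the proof. No property of entmax was used. $\square$

### A.3 PROOF OF THEOREM 2: UPPER BOUND

In this section and the next, constants may depend on $\alpha,r,C_U$. Put $d_0=\min\{d,M_0,N\}$, so that $p=M_0d_0$. Multiplying $W$ on the right by the projection onto $\operatorname{span}\{b^i\}$ preserves the scores and does not increase the norm. We may thus assume $\operatorname{rank}W\le d_0$. Let $\|W\|_X^2=N^{-1}\sum_i\|z^i(W)\|^2$.

**Lemma 6.** *Let $\mathcal V=\{W:\operatorname{rank}W\le d_0,\ \|W\|\le tC_W\}$ and $\delta_0=tr/\sqrt p$. For all $\delta>0$,*
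$$\log\mathcal N(\mathcal V,\|\cdot\|_X,\delta)\lesssim p\min\{\delta_0^2/\delta^2,\ \log(2+\delta_0/\delta)\}.$$

*Proof.* The first bound follows from Sudakov's inequality and (5).

For the second, write $\|W\|_X^2=\langle W,\Sigma W\rangle$, where $\Sigma$ is a positive semidefinite operator on matrices with trace at most $R^2$. Let $\Pi$ project onto its top $p$ eigenvectors. The other eigenvalues are at most $R^2/p$, so
$$\|W\|_X\le\|\Sigma^{1/2}\Pi W\|+Rp^{-1/2}\|W\|.$$

The set $\Sigma^{1/2}\Pi\mathcal V$ lies in a $p$-dimensional ellipsoid whose semiaxes satisfy $\sum_ja_j^2\le p\delta_0^2$. The $\delta$-neighborhood of this ellipsoid lies in the one with semiaxes $\sqrt{2(a_j^2+\delta^2)}$. Comparing volumes and using the AM–GM inequality gives a $2\delta$-cover of size at most $(2+2\delta_0^2/\delta^2)^{p/2}$.

Next we cover the factors of $W$, as in Candès & Plan (2011). Write $W=PQ^\top$ with $P,Q\in\mathbb R^{M_0\times d_0}$, $\|P\|\le tC_W$ and $\|Q\|_{\rm op}\le1$. Volumetric nets of these two balls, at relative accuracy $\delta/\delta_0$, give a Frobenius cover of $\mathcal V$ with radius $2\delta\sqrt p/R$ and size at most $(1+2\delta_0/\delta)^{2p}$.

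The common refinement of the two covers has cells of $\|\cdot\|_X$-diameter at most $8\delta$. Rescaling $\delta$ finishes the proof. $\square$

Take $\mathcal Z=\mathcal U=\mathbb R^M$ and $t\ge2$, and put $E_t=4e^{2tC_U}$. By Lemma 1 and Jensen's inequality, the gate arrays of $W$ and $W'$ are at distance
$$\varrho\le\sqrt N\min\{\sqrt2,\ E_t\|W-W'\|_X^\theta\}.$$
By Lemma 6, the logarithm of their covering number at radius $\varepsilon\sqrt N$ is $\lesssim p(t+\log(2/\varepsilon))$ for $\varepsilon\le\sqrt2$. Dudley's bound and Lemma 4 give
$$S(t)\lesssim(\sqrt{pt}+t)/\sqrt N.\tag{7}$$

We also claim that, for a constant $c_1>0$,
$$S(t)\le e^{c_1t}\sqrt{p^{1-\theta}/N}.\tag{8}$$
If $\theta=1$, this is (6) with $L=E_t$. If $\theta<1$, Dudley's bound and Lemma 6 give
$$\frac{\gamma_2}{\sqrt N}\lesssim E_t\sqrt p\left(\int_0^{\delta_0}\!\sqrt{\log(2+\delta_0/\delta)}\,\delta^{\theta-1}d\delta+\int_{\delta_0}^\infty\!\delta_0\,\delta^{\theta-2}d\delta\right)\lesssim E_t\sqrt p\,\delta_0^\theta,$$
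and Lemma 4 yields (8).

We split the sum in Lemma 5 in two ways. First let $T=\theta\log p/(4c_1)$. Using (8) for $2^j\le T$ and (7) for $2^j>T$,
$$\sqrt N\,\mathfrak R(\mathcal W)\lesssim p^{1/2-\theta/4}+\sqrt p\,T^{-3/2}+1\lesssim\frac{\sqrt p}{\log^{3/2}p}.$$
Second, let $x=N/p^{1-\theta}$. If $x\le2$, the bound $\mathfrak R\le1$ suffices. Otherwise let $T=\log x/(4c_1)$. Using (8) for $2^j\le T$ and $S\le1$ for $2^j>T$,
$$\mathfrak R(\mathcal W)\lesssim x^{-1/4}+T^{-2}\lesssim1/\log^2(2+x).\qquad\square$$

### A.4 PROOF OF THEOREM 2: LOWER BOUND

We first record a standard estimate.

**Lemma 7.** *Let $X_1,\dots,X_K$, $K\ge2$, be independent sums of $n$ independent uniform signs. Then $\mathbb E\max_kX_k\gtrsim\min\{n,\sqrt{n\log K}\}$.*

*Proof.* By the Paley–Zygmund inequality and symmetry, a sum of $l$ signs is at least $\sqrt l/2$ with probability at least $3/32>1/11$. Split each sum into $s=\min\{n,\lceil\log_{11}K\rceil\}$ runs of length at least $\lfloor n/s\rfloor$. Then $X_k\ge s\sqrt{\lfloor n/s\rfloor}/2$ with probability at least $1/(11K)$. So this happens for some $k\ge2$ with probability bounded away from zero. Finally, Jensen's inequality in $X_1$ gives $\mathbb E\max_kX_k\ge\mathbb E\max\{0,X_2,\dots,X_K\}$. $\square$

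**Parameter Layout** Put $m_1=\lfloor(M_0-1)/2\rfloor$, $d_1=\max\{1,d_0-1\}$ and $J=m_1d_1\in[p/8,p]$. We use a constant $w_0=1$ and $J$ blocks $w_j\in\mathbb R^2$ with $\sum_{j\ge1}\|w_j\|^2\le1$. Arrange the blocks in vectors $v_1,\dots,v_{d_1}\in\mathbb R^{M_0}$, each with first coordinate zero and $m_1$ blocks.

- If $d_0\ge2$, set $\bar W=e_1e_1^\top+\sum_lv_le_{l+1}^\top$ and $b_l=(e_1+e_{l+1})/\sqrt2$.
- If $d_0=1$, set $\bar W=(e_1+v_1)e_1^\top$ and $b_1=e_1/\sqrt2$.

In both cases $\operatorname{rank}\bar W\le d_0$, $\|\bar W\|\le\sqrt2$ and $\bar Wb_l=(e_1+v_l)/\sqrt2$. Take $W=2\sqrt2\,\bar W/(\beta R)$, so that $\|W\|\le4/(\beta R)$. For any matrix $\Lambda$ with $\|\Lambda\|\le2$, an event with $A=R\Lambda/2$ and $b=b_l$ satisfies (2), and its scores obey
$$\beta z=\Lambda(e_1+v_l).\tag{9}$$

Number the alternatives from $0$. Give this latent class utility $-t$ on alternative $0$ and utility zero elsewhere. Give it the weight
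$$\pi^1=\min\{1,(\beta r/4)^2,C_U^2/t^2\}\gtrsim\min\{1,t^{-2}\},$$
and put the remaining weight on $(W,u)=(0,0)$. The mixture lies in $\mathcal W$. Below, only the blocks depend on the signs. Unused events have $A=0$. They and the second class contribute zero in expectation.

If the gate puts mass $1-\mu$ on alternative $0$ and $e^{-t}\le\mu$, the other alternatives receive total probability
$$y=\frac\mu{\mu+(1-\mu)e^{-t}}\ge\frac12.\tag{10}$$

**Case $p\le N$** We encode alternatives by points on a circle, a device used for linear multiclass classes by Daniely & Shalev-Shwartz (2014). Let $M=p+1$, and let $h_1,\dots,h_p$ be equally spaced unit vectors in $\mathbb R^2$. Put
$$\delta=\frac{\sin^2(\pi/p)}{\sqrt{pJ}}\in[p^{-3},1),\qquad\mu=\delta^{1/\beta},\qquad t=\frac3\beta\log p.$$
Assign $n=\lfloor N/J\rfloor$ events to each block $j$, with scores
$$\beta z_0=(1-\mu)^\beta w_0,\qquad\beta z_m=\frac1{2\sqrt p}\Big(\langle h_m,w_j\rangle-\frac{\cos(2\pi/p)}{\sqrt J}\,w_0\Big)\quad(1\le m\le p).$$
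These have the form (9) with $\|\Lambda\|^2\le3/2$.

If $w_j=h_k/\sqrt J$, then $\beta z_k=\delta$, and $z_m\le0$ for $m\notin\{0,k\}$. Thus $\tau=0$, and the gate has mass $1-\mu$ at $0$ and $\mu$ at $k$. Choose $k$ to maximize the sum of $\epsilon_{ik}$ over the events of block $j$. The probability of alternative $0$ does not depend on the signs. By (10) and Lemma 7,
$$\mathfrak R(\mathcal W)\gtrsim\frac1{\log^2p}\cdot\frac JN\min\{n,\sqrt{n\log p}\}\gtrsim\min\left\{\frac1{\log^2p},\frac{\sqrt{p/N}}{\log^{3/2}p}\right\}.$$
Since $\log(2+N/p^{1-\theta})\ge\theta\log p$, this is the required bound.

**Case $p>N$** Let $k=1$ if $\alpha\le2$, and $k=\max\{1,\lfloor J/N\rfloor\}$ otherwise. Since $d_1\le N$, we have $k\le m_1$. Moreover $d_1\lfloor m_1/k\rfloor\ge J/(2k)\ge N/16$. So each of $\lceil N/16\rceil$ events can receive $k$ blocks of its own, all from a single $v_l$.

Let $M=2k+1$, and match alternatives $1,\dots,2k$ with the coordinates $x_1,\dots,x_{2k}$ of the event's blocks. Put
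$$\mu=\min\{1/2,\ k(k\sqrt N)^{-1/\beta}\},\qquad\sigma=k\sqrt N(\mu/k)^\beta\le1,\qquad t=\log(1/\mu).$$
Use the scores $\beta z_0=(1-\mu)^\beta w_0$ and $\beta z_m=\sigma x_m/\sqrt k$. These have the form (9) with $\|\Lambda\|^2\le3$.

In each block, select a coordinate with the larger sign $\epsilon_{im}$. Set it to $1/\sqrt{kN}$, and set the other coordinate to zero. The gate then has mass $1-\mu$ at $0$ and $\mu/k$ at each selected alternative. The larger of two signs has mean $1/2$. By (10), each used event therefore contributes at least $\pi^1/(4N)$, and $\mathfrak R(\mathcal W)\gtrsim t^{-2}$.

It remains to bound $t=\max\{\log2,\ \beta^{-1}\log(\sqrt N/k^{\beta-1})\}$. If $\alpha\le2$, then $t\lesssim\log(2+N)$. If $\alpha>2$, then $k\ge p/(16N)$, so
$$\sqrt N/k^{\beta-1}\le16^{\beta-1}\big(N/p^{1-\theta}\big)^{\beta-1/2}.$$
In both cases $t\lesssim\log(2+N/p^{1-\theta})$. $\square$

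The choice $k=1$ is available for every $\alpha>1$. It gives the lower bound $1/\log^2(2+N)$ with $M=3$. Taking $B^i$ with a single nonzero row and rescaling also ensures $\|A^i\|,\|B^i\|\le\sqrt R$. This justifies the remark after Theorem 2.

### A.5 PROOF OF THEOREM 3

Constants now depend only on $\alpha$. Since $r\ge2$, both upper bounds follow from Theorem 1, the bound $\mathfrak R\le1$ and the next lemma.

**Lemma 8.** *If $1<\alpha\le2$ and $\|u\|\le C$, then $f(\cdot,u)$ has Lipschitz constant $\lesssim e^{\lambda_\alpha C}$. If $1<\alpha\le3/2$ and $u\in[-1,1]^M$, it has Lipschitz constant at most $4e^2$.*

*Proof.* By Lemma 1, $g$ and $f(\cdot,u)$ are Lipschitz. It suffices to bound the derivative along a line with unit direction $x$, at points where $g$ is differentiable along that line. Coordinates with $g_m=0$ have derivative zero there. Differentiating $g_m^\beta=\beta z_m-\tau$ on the support gives
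$$\dot g_m=s_m(x_m-\bar x),\qquad s_m=g_m^{1-\beta}\mathbf 1\{g_m>0\},\qquad\bar x=\frac{\sum_ms_mx_m}{\sum_ms_m}.$$
Hence $|\dot g_m|\le2s_m$. Also $\sum_ms_m(x_m-\bar x)^2\le1$, so every nonempty index set $I$ satisfies
$$\|\dot g_I\|^2\le\max_{m\in I}s_m\le1.\tag{11}$$
Put $Z=\langle g,e^u\rangle$ and $v=e^u\circ\dot g/Z$. Then $\dot f=v-\langle v,\mathbf1\rangle f$, so $\|\dot f\|\le\|v\|+|\langle v,\mathbf1\rangle|$.

For the second claim, $\beta\le1/2$ gives $s_m^2\le g_m$. Therefore
$$\|\dot f\|\le2e^2\|\dot g\|_1\le4e^2\sum_ms_m|x_m|\le4e^2.$$

For the first claim, let $I=\{m:u_m>1\}$, $\rho=\|u_I\|$ and $a=\max\{0,-\min_mu_m\}$. Then $Z\ge e^{-a}$ and $a^2+\rho^2\le C^2$. For $m\in I$,
$$|v_m|\le2f_m^{1-\beta}(e^{u_m}/Z)^\beta\le2e^{\beta(u_m+a)}.$$
Convexity of $y\mapsto e^{\beta y}/y^2$ on $[1,\rho]$ gives $\sum_{m\in I}e^{\beta u_m}\le\max\{e^\beta\rho^2,e^{\beta\rho}\}\lesssim e^{\beta\rho}$. Thus $\|v_I\|_1\lesssim e^{\sqrt2\beta C}$. By (11), $\|v_{I^c}\|\le e^{1+C}$. Since $\sum_m\dot g_m=0$,
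$$|\langle v,\mathbf1\rangle|\le\|v_I\|_1+|E|,\qquad E=Z^{-1}\sum_{m\notin I}(e^{u_m}-1)\dot g_m.$$

Outside $I$ we have $|e^{u_m}-1|\le2|u_m|$, so $|E|\le2C/Z$. This is $\lesssim e^{\lambda_\alpha C}$ if $\beta=1$ or $Z\ge e^{-0.9C}$. Otherwise, one coordinate has utility below $-0.9C$. Every other coordinate then has $|u_m|\le C/2$, and hence $g_m\le Ze^{C/2}\le e^{-0.4C}$. By (11) and $\beta<1$,
$$|E|\le e^C\big(1+2Ce^{-0.2(1-\beta)C}\big)\lesssim e^C.\qquad\square$$

**Lower Bound for the Gate Term** Use a single latent class and alternatives $0,\dots,k$. Let alternatives $1,\dots,k$ have a common utility that exceeds that of alternative $0$ by $D\ge0$. For $y\in[1/4,1/2]$, define
$$\mu(y)=\frac y{y+(1-y)e^D}\le e^{-D},\qquad\psi(y)=\frac{(1-\mu)^\beta-(\mu/k)^\beta}\beta.$$
The scores $(\psi(y),0,\dots,0)$ give the gate $(1-\mu,\mu/k,\dots,\mu/k)$, and hence $f_0=1-y$. We have $|\psi|\le1/\beta$. Since $\mu'=\mu(1-\mu)/(y(1-y))$, we also have
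$$|\psi'|\le Q:=6\big(e^{-D}+k^{-\beta}e^{-\beta D}\big).$$

Take $M_0=N+1$, $b^i=e_1$ and $W=we_1^\top$, where $w=(w_0,\dots,w_N)$. Choose $A^i$ so that $z_0^i=R(w_0+w_i)/\sqrt2$ and the other scores vanish. Then (2) holds. Put
$$\chi=\min\Big\{\frac14,\frac r{2Q\sqrt N}\Big\},\qquad y_i=\frac14+\chi\,\mathbf1\{\epsilon_{i0}=-1\}.$$
Set $w_0=\sqrt2\,\psi(1/4)/R$ and $w_i=\sqrt2\,(\psi(y_i)-\psi(1/4))/R$. Then $w_0^2\le C_W^2/2$ because $r\ge2/\beta$, and $\sum_{i\ge1}w_i^2\le C_W^2/2$ by the choice of $\chi$. The predictions depend only on the signs $\epsilon_{i0}$, so $\mathfrak R\ge\chi/2$.

Three choices of $k$ and $u$ are needed.

- With $k=1$ and $u=(-C_U,C_U)/\sqrt2$, we get $Q\le12e^{-\sqrt2\beta C_U}$.
- With $k\ge e^{C_U/\beta}$ and $u=(-C_U,0,\dots,0)$, we get $Q\le12e^{-C_U}$.
- With $u=0$, we get $Q\le12$.

The first two prove the lower bound in (i). The third gives the term $r$ in (ii).

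**Lower Bound for the Utility Term** We may assume $C_U\ge1$, since otherwise $r$ dominates. Let $J=\min\{N,\lfloor C_U^2\rfloor\}$ and $M=2J$. Form $J$ groups of $n=\lfloor N/J\rfloor$ events, and give any remaining events $A=0$.

Give group $j$ the scores $2^{-\beta}\beta^{-1}(e_{2j-1}+e_{2j})$. Their norm is at most $r$, so they are realized under (2) with $M_0=1$ and $W=C_W$. The gate of group $j$ is uniform on $\{2j-1,2j\}$.

Let $X_j$ be the sum of $\epsilon_{i,2j-1}$ over group $j$, and set $u_{2j-1}=\operatorname{sign}X_j$ and $u_{2j}=0$. Then $u\in[-1,1]^M$ and $\|u\|\le C_U$. In group $j$, alternative $2j-1$ has probability $\frac12+\frac12\tanh(\frac12)\operatorname{sign}X_j$. Signs that appear in no $X_j$ are independent of the predictions. By Khintchine's inequality,
$$\mathfrak R\gtrsim\frac JN\,\mathbb E|X_1|\gtrsim\sqrt{J/N}\gtrsim\min\{1,C_U/\sqrt N\}.$$
This completes the proof of (ii). $\square$
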